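# UNDECIDABILITY AND COMPLEXITY OF PARABOLIC OPTIMAL CONTROL PROBLEMS WITH POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the scalar linear heat equation on a cube in $\mathbb R^d$. The controls take values in a box, and the cost integrand is a polynomial, in general nonconvex, in space, time, state and control. For every Turing machine we construct such a problem, with nine control components and a parameter $1/m$, in which for all large $m$ the zero control is optimal exactly when the machine does not accept $m$. If $d\ge2$, an accepting nondeterministic computation of length $T$ lowers the optimal value by at least a fixed power of $1/(mT)$. Hence, in every dimension, optimality of an extremal control is undecidable. With eleven control components, no algorithm locates an optimal state within a certain fixed $L^2$ distance, and under one integral state constraint the existence of a classical solution is undecidable. For $d\ge2$ and a sufficiently large fixed degree, approximating the optimal value within $\varepsilon$ is NEXP-hard when $\varepsilon$ is written in binary. It can be done in time polynomial in $1/\varepsilon$ and the length of the data if and only if $\mathrm E=\mathrm{NE}$.

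**Key Words.** Optimal control, heat equation, polynomial data, relaxed controls, discretization, undecidability, computational complexity.

## 1. Introduction

This paper concerns nonconvex distributed control problems for a single parabolic equation. For such problems, Chryssoverghi [5] proved that accumulation points of discrete optimal controls are optimal for the classical or the relaxed problem. Under suitable assumptions he also proved that a progressively refining gradient method accumulates at weakly extremal controls. These results do not tell whether the extremal found is optimal, how fine the mesh must be, or whether a classical solution exists. One would hope to answer these questions at least for very simple data. For a finite-dimensional polynomial program, optimality is decidable and a minimizer can be computed by quantifier elimination.

We show that none of the three questions has an algorithmic answer, even for the linear heat equation on a fixed cube with polynomial integrands of fixed degree. The main result, Theorem 2.1, represents every recursively enumerable set, up to finitely many elements, as the set of $m$ for which a problem with parameter $1/m$ has negative optimal value. The control set is $[-1,1]^9$. One control component is the heat source, and the others enter only the cost.

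It follows that optimality of a control satisfying the minimum principle is undecidable. With two more control components and one integral state constraint, so is the existence of a classical solution (Theorem 7.1). Again with eleven components, but without state constraints, no algorithm finds an optimal state to a certain fixed accuracy (Theorem 7.2). Thus convergence theorems such as [5, Theorem 4.1] cannot in general be supplemented by error estimates for the states that are computable from the data. These results hold in every dimension $d\ge1$ and use no unproved hypothesis.

The optimal value, in contrast, is computable. For $d\ge2$ and a sufficiently large fixed degree, we prove that it can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ if and only if deterministic and nondeterministic time $2^{O(n)}$ coincide (Theorem 7.3). The hard instances lie in a bounded subset of one finite-dimensional space of polynomials. No smoothness or analyticity requirement on the data can therefore exclude them.

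There are two obstacles. A polynomial of fixed degree cannot describe a fine grid, so the state must itself generate the grid on which the computation is written. Moreover, the integrand sees only the value of one scalar state, and none of its derivatives except through the heat source. In Sections 3 and 4 we encode the computation in a variational problem of high order. In Section 5 we show that a suitable potential makes every spatial derivative of the state, and every product of such derivatives, readable from the time history of the state at a single point. Section 6 turns this into a polynomial cost, with all approximation errors dominated by positive terms. Section 7 gives the consequences.

For global optimization in infinite dimensions, see the complete-search bounds of [11], the sufficient conditions of [2], and the relaxations in [10], [13], [16]. Hardness and undecidability for finite-dimensional control systems are surveyed in [4]. Undecidability for systems of algebraic differential equations is classical, see [1], [6]. Noncomputability results with computable, rather than polynomial, data are treated in [17]. The idea of obtaining NEXP-hardness from fixed local rules and a single binary parameter is due to Gottesman and Irani [8], and an undecidable positivity problem of a related kind appears in [9]. Section 5 uses the Chen–Fliess expansion [7], universal inputs in the spirit of [19], and a commutator computation familiar from quantum control [14]. We know of no earlier undecidability or NEXP-hardness theorem for the class of problems studied here.

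## 2. The continuous optimal control problem

Let $d\ge1$, $\Omega=(-\frac12,\frac12)^d$, $I=(-\frac12,\frac12)$, $Q=\Omega\times I$ and $L=\partial_t-\Delta$. The state equation is
$$Ly=w_1\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times I,\qquad y(\cdot,-\tfrac12)=0 .$$
A *classical control* is a measurable function $w=(w_1,\dots,w_{d'})$ from $Q$ to $U=[-1,1]^{d'}$. The cost is
$$G(w)=\int_Q g(x,t,y,w)\,dxdt,$$
where $g$ is a polynomial with rational coefficients.

By the maximum principle, $|y|\le1$. The growth of $g$ in $y$ is therefore immaterial, and the problem belongs to the class considered in [5]. By odd reflection and standard estimates [12], the states are uniformly Hölder continuous on $\bar Q$ with exponent $\frac12$. The same holds for solutions of the backward heat equation with zero data and right-hand side bounded by $1$.

*Relaxed controls* are Young measures on $Q$ with values in $U$. They form a compact set in which the classical controls are dense, and on which the state and the cost are continuous (see [5], [20]). Hence an optimal relaxed control exists, and its cost is the *optimal value* $\inf G$. The state of such a control is called an *optimal state*.

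The following elementary lemma shows that the optimal value is computable.

**Lemma 2.1.** *Fix $d$, $d'$ and a degree $D$. There is an integer $c$ with the following property. Let $g$ have degree at most $D$ and coefficients in $[-1,1]$, and let $\varepsilon=2^{-n}$, $n\ge1$. Then some control that is constant on the dyadic cubes of side $\varepsilon^c$, with values in $\varepsilon^c\mathbb Z^{d'}$, has cost at most $\inf G+\varepsilon$. For any such step control, the cost and the state (in $L^2$) can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of the coefficients.*

*Proof.* Let $w$ be a control and $h$ a negative power of $2$. Round the values of $w$ to $h\mathbb Z^{d'}$, which leaves $O(h^{-d'})$ values. In each cube of side $h$, redistribute these values over subcubes of side $h^{d'+1}$, changing the volume fraction of each by at most $h^{d'+1}$. The new control $w'$ satisfies
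$$\int_Q[\Psi(x,t,w)-\Psi(x,t,w')]\,dxdt=O(h^{1/2})$$
uniformly for $\Psi$ in bounded subsets of $C^{1/2}(\bar Q\times U)$.

Take $\Psi=zu_1$, where $z$ solves the backward equation with right-hand side $\operatorname{sign}(y_w-y_{w'})$. This gives $\|y_w-y_{w'}\|_{L^1}=O(h^{1/2})$. Taking then $\Psi=g(x,t,y_w,u)$, we obtain $G(w)-G(w')=O(h^{1/2})$.

The state of a step control can be computed from its sine series in $x$, since truncation at frequency $N$ has $L^2$ error $O(N^{-2})$. We clip the approximation to $[-1,1]$ and compute the cost by quadrature. □

Our main result is the following. Its proof occupies Sections 3–6.

**Theorem 2.1.** *Let $\mathcal M$ be a one-tape Turing machine, deterministic or not, and let $S$ be the set of integers $m\ge1$ such that $\mathcal M$ accepts the word $1^m$. There exist a polynomial $g(x,t,y,u;\nu)$ with rational coefficients, where $u\in\mathbb R^9$, and constants $m_0$, $c$, such that for every $m\ge m_0$ the cost $G_m$ with integrand $g(\cdot\,;1/m)$ has the following properties.*

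*(i) Every control with $w_1=0$ has cost zero and satisfies the pointwise minimum principle.*

*(ii) If $m\notin S$, every other classical control has positive cost.*

*(iii) If $m\in S$, there are continuous controls with negative cost that converge uniformly to a control with $w_1=0$.*

*(iv) If $d\ge2$ and $\mathcal M$ accepts $1^m$ in at most $T$ steps, $T\ge1$, then $\inf G_m\le-(mT)^{-c}$.*

## 3. The discrete problems

A *lattice system* with labels in $\mathbb R^\mu$ consists of a polynomial $B_*(m,Y)$ and finitely many *clauses* $(E,B)$. In a clause, $E\subset\mathbb Z^d$ is defined by finitely many inequalities $\pm p_i\ge j+j'm$ with integers $j,j'$, and $B$ is a polynomial in $m$ and $3^d$ labels. All coefficients are integers.

For an array $Y:\mathbb Z^d\to\mathbb R^\mu$ and an integer $H\ge2$, consider the conditions
$$\big|B\big(m,(Y(p+e))_{e\in\{-1,0,1\}^d}\big)\big|\le\varepsilon\quad\text{if }p\in E,\ \text{ for each clause }(E,B),$$
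$$|B_*(m,Y(p))|\le\varepsilon\quad\text{if }p_1\ge H.$$
We call $Y$ an *$\varepsilon$-solution of height $H$* if these hold for $|p|\le4H$. We call it an *exact solution of height $H$* if they hold with $\varepsilon=0$ for all $p$. An exact solution of height $H$ is also one of every greater height.

**Lemma 3.1.** *There exist a lattice system and constants $c,C$ such that:*

*(a) If $m\in S$, there is an exact solution of some height $H$ with $|Y|\le CH$. If $d\ge2$ and $1^m$ is accepted in at most $T$ steps, we can take $H=\max(2,T)$.*

*(b) If there is an $\varepsilon$-solution of height $H$ with $\varepsilon\le(mH)^{-c}$, then $m\in S$.*

*Proof.* Let $d\ge2$. We use the usual computation table [3], with time $p_1$ and tape position $p_2$. A symbol is either a tape letter, or a triple consisting of a letter, a state and an instruction applicable to them. The accepting state is given an idle instruction. The letter and the state, if any, at $(p_1+1,p_2)$ are determined by the three symbols at $(p_1,p_2+j)$, $j=-1,0,1$. This defines a finite set of legal quadruples of symbols.

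Code the symbols by integers. For $p_1\ge0$, impose the clause whose polynomial is the product of the squared distances to the legal quadruples. For $p_1=0$, use the same device to impose an initial head symbol at $p_2=0$, the letter $1$ for $1\le p_2\le m$, and blanks elsewhere. Let $B_*$ vanish exactly on the symbols that carry no nonaccepting state.

An accepting computation gives an exact solution, independent of $p_3,\dots,p_d$. Conversely, if $\varepsilon$ is small, rounding an $\varepsilon$-solution to the nearest integers gives a legal table for $0\le p_1\le H$, $|p_2|\le3H$, $p_3=\dots=p_d=0$. By induction, row $j$ agrees for $|p_2|\le3H-j$ with a configuration reachable in $j$ steps, whose head lies in $|p_2|\le j$. The configuration in row $H$ is accepting.

Now let $d=1$. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], there is an integer polynomial $B_*$ such that $m\in S$ if and only if $B_*(m,z)=0$ for some vector $z$ of nonnegative integers. Impose $Y(0)=0$ and, for all $p$ and $l$,
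$$(Y_l(p+1)-Y_l(p))\,(Y_l(p+1)-Y_l(p)-1)=0 .$$
A root $z$ gives the exact solution $Y_l(p)=\min(p_+,z_l)$. For an $\varepsilon$-solution, $Y(H)$ is within $CH\varepsilon$ of some $z\in\{0,\dots,H\}^\mu$. If $c$ is large, the integer $B_*(m,z)$ has modulus less than $1$, and so it vanishes. □

## 4. The associated variational problems

For $x\ne0$, set
$$\rho=|x|^2/m,\qquad \xi=x/\rho,\qquad \chi(x)=(4^{-5}-|x|^2)_+ .$$
The map $x\mapsto\xi$ is an inversion, with
$$d\xi=\rho^{-d}dx,\qquad \partial_{\xi_i}=\rho\,(\partial_{x_i}-2x_i|x|^{-2}x\cdot\nabla_x).$$
Let $\mathcal R$ be the ring of polynomials in $x$, $1/m$, $1/\rho$ with rational coefficients. It contains $m$, $|x|^{-2}$ and the $\xi_i$, and it is closed under differentiation. A *differential polynomial* is a polynomial in some unknown functions of $x$ and their derivatives, with coefficients in $\mathcal R$.

Define
$$A_k=\{2^{-k-1}<|x|\le2^{-k}\},\qquad A_k^*=A_{k-1}\cup A_k\cup A_{k+1},\qquad \rho_k=4^{-k}/m .$$
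In the variable $\xi$, these sets are $\{N\le|\xi|<2N\}$ and $\{N/2\le|\xi|<4N\}$, where $N=m2^k\le\rho_k^{-1}$. On $A_k^*$, the function $\rho$ is comparable to $\rho_k$.

**Convention.** We shall fix positive integer exponents $\alpha_1,\alpha_2,\dots$ in this order, and last of all an exponent $a$. The letter $c$ denotes exponents that may depend on those already fixed, but not on the one being chosen or on later ones. Multiplicative constants $C$, and the threshold in the phrase "for large $m$", may depend on all the exponents. None of these depends on $m$, $k$ or $H$. Since $\rho_k\le1/m$, any constant $C$ is at most $\rho_k^{-1}$ for large $m$.

We introduce the following unknown functions of $\xi$:

- a switch $\Theta$, a size $\Lambda$ and a reward $F$, all scalar;
- local coordinates $X\in\mathbb R^d$;
- for each residue class $\kappa\in(\mathbb Z/10d\,\mathbb Z)^d$, an address $n_\kappa\in\mathbb R^{d+1}$ and a label $Y_\kappa\in\mathbb R^\mu$.

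Put $D_\kappa=|(X,0)-n_\kappa|^2$. Consider the following rules, in which gradients are taken in $\xi$ and $e$ ranges over $\{-1,0,1\}^d$.

(R1) $\nabla X=\mathrm{Id}$ and $\nabla\Lambda=0$.

(R2) If $\Lambda\le10d$, then $1=0$. If $400\Lambda^2\ge|\xi|^2$, then $1=0$. Thus both cases are forbidden.

(R3) If $|X|^2\le49\Lambda^2$, then $\Theta=1$.

(R4) If $|X|^2\le\frac1{10}$, then $n_0=0$.

(R5) If $D_\kappa\le d+1$, then $\nabla n_\kappa=0$ and $\nabla Y_\kappa=0$.

(R6) If $D_\kappa\le\frac1{10}$, then $n_{\kappa+e}=n_\kappa+(e,0)$.

(R7) For each clause $(E,B)$ of Lemma 3.1: if $D_\kappa\le\frac1{10}$, and $\pm X_i\ge j+j'm-\frac12$ for each inequality defining $E$, then $B(m,(Y_{\kappa+e})_e)=0$.

(R8) If $D_\kappa\le\frac1{10}$ and $X_1\ge\Lambda-\frac12$, then $B_*(m,Y_\kappa)=0$.

Write each hypothesis as $\varphi\ge0$, where $\varphi$ is the difference of its two sides, and each scalar conclusion as $\psi=0$. For each hypothesis introduce two more unknowns $h_\varphi,h'_\varphi$. Let $Z$ be the vector of all unknowns, and define
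$$\Pi=\Theta^2\Big[\sum_\varphi(\varphi-h_\varphi^2+h_\varphi'^2)^2+\sum_\psi\Big(\psi\prod h_\varphi\Big)^2\Big],$$
where each product runs over the hypotheses of the conclusion $\psi$. Finally, set
$$P_0=F^2\big(F^2+4(\Theta-1)^2+|X|^2+4^7|x|^2-1\big),$$
$$P_1=\rho^{\alpha_1}\sum_{|\beta|\le d+2}|\partial_\xi^\beta Z|^2+\rho^{-\alpha_2}\Pi,$$
$$E_k=\int_{A_k}\chi\rho^aP_0\,dx+\int_{A_k^*}\chi\rho^aP_1\,dx,\qquad k\ge4. \tag{4.1}$$
Both $P_0$ and $P_1$ are differential polynomials that vanish at $Z=0$. Moreover, $P_0\ge-\frac14$ and $P_1\ge0$.

**Lemma 4.1.** *(Consistency) Let $Y$ be an exact solution of height $H\ge11d$ with $|Y|\le CH$, and let $2^k\ge100H$. Put $\xi^*=(3N/2,0,\dots,0)$. There is a smooth $Z^*$, supported in the ball $\{|\xi-\xi^*|\le10H\}\subset A_k$, such that $\Pi=0$, $P_0\le0$, $\int P_0\,d\xi\le-1/C$, and*
$$|\partial_x^\beta Z^*|\le C_\beta\,\rho_k^{-c(1+|\beta|)}\quad\text{for all }\beta, \tag{4.2}$$
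*with $c$ independent of $\beta$.*

*Proof.* Let $X=\xi-\xi^*$ and $\Lambda=H$. Let $\Theta$ be a cutoff equal to $1$ for $|X|\le8H$ and supported in $|X|<9H$. Choose a smooth $\eta$ with values in $[0,1]$, equal to $1$ for $|X|\le4d$ and supported in $|X|<5d$. Set
$$Y_\kappa=\sum_{p\in\kappa}Y(p)\,\eta(X-p),$$
$$n_\kappa=\Big(\sum_{p\in\kappa}p\,\eta(X-p),\ \ 10d\Big[1-\sum_{p\in\kappa}\eta(2X-2p)\Big]\Big).$$
The terms of each sum have disjoint supports.

Suppose that $D_\kappa\le d+1.01$. The last component of $n_\kappa$ is then less than $10d$, so $|X-p|<5d/2$ for some $p\in\kappa$. Hence the first $d$ components of $n_\kappa$ equal $p$, and $|X-p|^2\le d+1.01<4d^2$. It follows that $n_\kappa=(p,0)$ and $Y_\kappa=Y(p)$ near this point.

If moreover $D_\kappa\le0.11$, then $|X-p|<\frac13$ and $|X-p-e|<2d$. So $n_{\kappa+e}=(p+e,0)$ and $Y_{\kappa+e}=Y(p+e)$. Consequently, in each of (R1)–(R8), the conclusion holds wherever all the hypotheses satisfy $\varphi\ge-0.01$.

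Choose a smooth $h$ with $h(s)=0$ for $s\le-0.01$ and $h(s)=1+s$ for $s\ge0$. Then $h(s)^2-s$ is bounded below by a positive number. With $h_\varphi=h(\varphi)$ and $h'_\varphi=(h(\varphi)^2-\varphi)^{1/2}$, we get $\Pi=0$.

Let $F$ be a fixed nonzero smooth function of $X$, supported in $|X|\le\frac12$, with $0\le F\le\frac12$. Since $k\ge8$, we have $4^7|x|^2\le\frac14$, and so $P_0\le-F^2/4$.

Finally, multiply all unknowns by a cutoff equal to $1$ for $|\xi-\xi^*|\le9H$ and supported in $|\xi-\xi^*|\le10H$. This changes neither $\Pi$ nor $P_0$. The bound (4.2) follows from the chain rule, because $m,H\le N\le\rho_k^{-1}$. □

We now fix $\alpha_1$ so large that $P_1[Z^*]\le C\rho_k^{d+1}$. This choice does not involve $\alpha_2$, since $\Pi[Z^*]=0$.

**Lemma 4.2.** *(Stability) The exponent $\alpha_2$ can be chosen so that, for each $a$ and all large $m\notin S$, we have $E_k\ge0$ for every $k\ge4$ and every $Z$ smooth on the closure of $A_k^*$.*

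*Proof.* Suppose that $E_k<0$. Then $P_0<0$ at some point $\xi^0$ of $A_k$. At this point $\Theta>\frac12$, $|X|<1$ and $|x|<2^{-7}$. Thus $k\ge7$, and $\chi$ is bounded below on $A_k^*$. Since $P_0\ge-\frac14$, we get $\int_{A_k^*}P_1\,dx\le C$.

In the variable $\xi$, the sets $A_k^*$ have a uniform cone property. By the Sobolev embedding $H^{d+2}\subset C^2$, the $C^2$ norm of $Z$ is at most $C\rho_k^{-c}$. So is the gradient of $\Pi$, with $c$ independent of $\alpha_2$. On the other hand, $\int\Pi\,d\xi\le C\rho_k^{\alpha_2-d}$. Therefore
$$\Pi\le\epsilon^2\ \text{ on }A_k^*,\qquad \epsilon=\rho_k^\gamma,$$
where $\gamma$ is as large as we wish if $\alpha_2$ is large.

At a point where $\Theta\ge\frac14$, the inequality $\varphi\ge0.01$ implies $|h_\varphi|\ge0.05$. Hence, at such a point, every rule whose hypotheses all satisfy $\varphi\ge0.01$ has its conclusions valid up to $C\epsilon$.

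Put $\Lambda_0=\Lambda(\xi^0)$ and $\xi^*=\xi^0-X(\xi^0)$. By (R2), $10d-0.01<\Lambda_0<|\xi^0|/19$. The ball $\mathcal O=\{|\xi-\xi^0|\le6\Lambda_0\}$ therefore lies in $A_k^*$. Along a radius of $\mathcal O$, as long as $\Theta\ge\frac14$, rule (R1) gives
$$|X-(\xi-\xi^*)|+|\Lambda-\Lambda_0|\le CN\epsilon .$$
Then (R3) gives $\Theta\ge1-C\epsilon$. By continuity, both estimates hold throughout $\mathcal O$.

Let $H=\lceil\Lambda_0\rceil$. The ball of radius $4H+\sqrt d$ about $\xi^*$ is contained in $\mathcal O$. Write $[p]$ for the class of $p\in\mathbb Z^d$. We claim that
$$|n_{[p]}(\xi^*+p)-(p,0)|\le C(1+|p_1|+\dots+|p_d|)\,\epsilon\qquad\text{for }|p|\le4H. \tag{4.3}$$
For $p=0$, this follows from (R4). If it holds at $p$, then (R6) shows that $n_{[p+e]}(\xi^*+p)$ differs from $(p+e,0)$ by at most the same bound plus $C\epsilon$. On the segment from $\xi^*+p$ to $\xi^*+p+e$, we have $D_{[p+e]}\le d+\frac12$ as long as $n_{[p+e]}$ stays close to $(p+e,0)$. By (R5) and continuity, both $n_{[p+e]}$ and $Y_{[p+e]}$ vary by at most $C\epsilon$ on the whole segment. Induction along lattice paths proves (4.3).

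Define $Y(p)=Y_{[p]}(\xi^*+p)$ for $|p|\le4H+\sqrt d$, and $Y(p)=0$ otherwise. We have just shown that
$$Y_{[p+e]}(\xi^*+p)=Y(p+e)+O(\epsilon)\qquad\text{for }|p|\le4H.$$
By (R7), (R8) and the bound on $Z$, the array $Y$ is a $C\rho_k^{\gamma-c}$-solution of height $H$. Since $mH\le\rho_k^{-2}$, Lemma 3.1(b) gives $m\in S$ if $\gamma$ is large. □

Next we replace the vector $Z$ by a single function, by assigning different carrier frequencies to its components.

**Proposition 4.1.** *There exist differential polynomials $P_0[v]$, $P_1[v]$ in one scalar unknown, all of whose monomials have degree at least two, and an integer $\ell\ge1$, such that the following holds for each $a$ and all large $m$.*

*(a) If $m\notin S$, the quantity $E_k(v)$ defined by (4.1) is nonnegative for every $k\ge4$ and every $v$ smooth on the closure of $A_k^*$.*

*(b) If $m\in S$ and $H,k$ are as in Lemma 4.1, there is a smooth $v$, compactly supported in the interior of $A_k$, with*
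$$|\partial^\beta v|\le C_\beta\,\rho_k^{2\ell+3-\ell|\beta|}\ \text{ for all }\beta,\qquad \int_{A_k}\chi\rho^a(P_0+3P_1)[v]\,dx\le-\rho_k^{a+d}/C .$$

*Proof.* Let $Z$ have $\bar n$ components. Put
$$\Phi=\rho^{-\alpha_3},\qquad \mathcal D=-\frac{\rho^{\alpha_3}}{2\alpha_3}\,x\cdot\nabla_x ,$$
so that $\mathcal D\Phi=1$. By Hermite interpolation, choose rational polynomials $\pi_l$, $1\le l\le2\bar n$, such that $\pi_l(j+z)=\delta_{jl}+O(z^{d+3})$ at $z=0$ for all integers $|j|\le2\bar n$. Define
$$v_l=\pi_l(-i\mathcal D)v,\qquad Z_j[v]=|v_{2j-1}|^2-|v_{2j}|^2 .$$
Each $Z_j[v]$ is a real quadratic differential polynomial. Substitute these expressions in $P_0,P_1$. Then (a) follows from Lemma 4.2.

For (b), let $\zeta$ be a cutoff equal to $1$ for $|\xi-\xi^*|\le10H$ and supported in $|\xi-\xi^*|\le11H$. Set
$$b_{2j-1}=\frac{\zeta+Z_j^*}2,\qquad b_{2j}=\frac{\zeta-Z_j^*}2,\qquad v^*=\sum_lb_l\,(e^{il\Phi}+e^{-il\Phi}).$$
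Then $b_{2j-1}^2-b_{2j}^2=Z_j^*$. We also have
$$\pi_l(-i\mathcal D)(be^{ij\Phi})=e^{ij\Phi}\,\pi_l(j-i\mathcal D)b .$$
Hence $v_l^*=e^{il\Phi}(b_l+r_l)$, where $r_l$ is a fixed linear combination of terms $e^{ij\Phi}\mathcal D^sb_{l'}$ with $s\ge d+3$.

Each application of $\mathcal D$ contributes a factor $\rho^{\alpha_3}$, and each derivative of an exponential costs at most $C\rho^{-\alpha_3-1}$. By (4.2), the derivatives of $r_l$ of order at most $d+2$ are therefore $O(\rho_k^{\alpha_3-c})$. The same is then true of $Z[v^*]-Z^*$.

Choose $\alpha_3$ so large that $|P_i[v^*]-P_i[Z^*]|\le C\rho_k^{d+1}$ for $i=0,1$. By Lemma 4.1 and the choice of $\alpha_1$, the integral in (b) for $v^*$ is at most $-\rho_k^{a+d}/C+C\rho_k^{a+d+1}$. This has the required bound for large $m$.

Finally, $|\partial^\beta v^*|\le C_\beta\rho_k^{-\ell(1+|\beta|)}$ for some integer $\ell\ge1$ and all $\beta$. Replace $P_i[v]$ by $P_i[\rho^{-3\ell-3}v]$, and take $v=\rho^{3\ell+3}v^*$. □

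## 5. Behavior of the state for small times

We now show that the differential polynomials $P_i$ can be evaluated from the values of the state alone.

Let $\mathcal B$ be a linear differential operator in $x$ whose coefficients are rational polynomials. On the ring of polynomials in $x$ and the symbols $\partial^\beta y$, let $D_{\mathcal B}$ be the derivation determined by
$$D_{\mathcal B}\,x_i=0,\qquad D_{\mathcal B}(\partial^\beta y)=\partial^\beta(\mathcal By).$$
Then $[D_{\mathcal B},D_{\mathcal B'}]=D_{[\mathcal B',\mathcal B]}$.

**Lemma 5.1.** *Let $\mathcal W_l$ be the smallest rational vector space that contains $y^l$ and is invariant under $D_\Delta$ and under $D_V$ for every multiplication operator $V\in\mathbb Q[x]$. Then $\mathcal W_l$ contains every monomial $\partial^{\beta_1}y\cdots\partial^{\beta_l}y$.*

*Proof.* The space $\mathcal W_l$ is invariant under $D_{\mathcal B}$ for every $\mathcal B$ in the Lie algebra generated by $\Delta$ and the multiplication operators. We have
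$$[\Delta,x_i^2]=4x_i\partial_i+2,\qquad[\Delta,x_i\partial_i]=2\partial_i^2,$$
$$[\partial_i^2,V\partial^\beta]=2(\partial_iV)\,\partial_i\partial^\beta+(\partial_i^2V)\,\partial^\beta .$$
Every polynomial is of the form $\partial_iV$. By induction on $|\beta|$, the Lie algebra thus contains all the operators $V\partial^\beta$.

Suppose that $\mathcal W_l$ contains all monomials $y^{l-j}\partial^{\beta_1}y\cdots\partial^{\beta_j}y$ for some $j<l$. This is true for $j=0$. Applying $D_{\partial^\beta}$ to such a monomial gives
$$(l-j)\,y^{l-j-1}\,\partial^\beta y\,\partial^{\beta_1}y\cdots\partial^{\beta_j}y$$
plus monomials already known to belong to $\mathcal W_l$. The assertion follows by induction on $j$. □

Given functions $\lambda_0=1,\lambda_1,\dots,\lambda_s$ and a word $\mathbf i=(i_1,\dots,i_j)$ in the letters $0,\dots,s$, set
$$c_{\mathbf i}(t)=\int_{0<t_1<\dots<t_j<t}\lambda_{i_1}(t_1)\cdots\lambda_{i_j}(t_j)\,dt_1\cdots dt_j,\qquad c_\emptyset=1 .$$

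**Lemma 5.2.** *For every $n$ there are rational polynomials $\lambda_1,\dots,\lambda_s$ for which the functions $c_{\mathbf i}$, $|\mathbf i|\le n$, are linearly independent.*

*Proof.* Let $\mathcal T$ be the algebra of real polynomials in noncommuting variables $\mathsf x_0,\dots,\mathsf x_s$, modulo words of length greater than $n$. The curve $\Sigma(t)=\sum c_{\mathbf i}(t)\mathsf x_{i_1}\cdots\mathsf x_{i_j}$ solves $\Sigma'=\Sigma\sum\lambda_i\mathsf x_i$ with $\Sigma(0)=1$. We must make its values span $\mathcal T$.

Among piecewise constant inputs on finite intervals, choose one for which the span $\mathcal E$ of the values has maximal dimension. Let $\Sigma_1$ be its final value. Prolonging the input cannot enlarge the span. So $\mathcal E$ contains $\Sigma_1$ times any product of factors $\exp\big(t(\mathsf x_0+\sum_{i\ge1}\lambda_i\mathsf x_i)\big)$, with $t\ge0$ and constant $\lambda_i$.

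These products span a subalgebra of $\mathcal T$. By differentiation at $t=0$, this subalgebra contains all the $\mathsf x_i$, so it equals $\mathcal T$. Since $\Sigma_1$ is invertible, $\mathcal E=\mathcal T$. The spanning property survives small $L^1$ perturbations of the input, which can therefore be taken to be a rational polynomial. □

**Proposition 5.1.** *Let $P_0,P_1$ be as in Proposition 4.1, with degrees at most $\bar l$. There exist positive integers $q,n$, a potential*
$$V(x,t)=\mathcal V(x,\sigma),\qquad \sigma=t_+^{1/q},\qquad \mathcal V\in\mathbb Q[x,\sigma],$$
*and functions*
$$\hat P_i(x,t,y)=\sum_{l=2}^{\bar l}\ \sum_{0\le j<q(n+1)}\gamma_{ilj}\,\delta^{-j-q}\,\omega_j(\sigma/\delta)\,y^l,\qquad i=0,1, \tag{5.1}$$
*with the following properties. The coefficients $\gamma_{ilj}$ belong to $\mathcal R$, and $\omega_j(s)$ is $s(1-s)_+$ times a rational polynomial. Let $0<\delta\le1$ and $0<|x|\le\frac14$. Suppose that $Ly=Vy$ near the segment $\{x\}\times[0,\delta^q]$, and that $|\partial_x^\beta y|\le M$ on this segment for $|\beta|\le2n+2$. Then*
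$$\Big|\int_0^{\delta^q}\hat P_i(x,t,y(x,t))\,dt-P_i[y(\cdot,0)](x)\Big|\le C\delta\rho^{-c}(M^2+M^{\bar l}). \tag{5.2}$$
*None of $V$, $\gamma_{ilj}$, $\omega_j$, $c$, $C$ depends on $\delta$.*

*Proof.* By Lemma 5.1, there are polynomials $V_1,\dots,V_s$ and an integer $n$ such that each monomial of degree $l$ in $P_0,P_1$ is a rational combination of the expressions
$$D_{\mathbf i}y^l=D_{i_1}\cdots D_{i_j}y^l,\qquad j\le n .$$
Here $D_0=D_\Delta$ and $D_i=D_{V_i}$.

Let $\pi_1,\dots,\pi_s$ be the polynomial inputs of Lemma 5.2, of degree at most $b$, and use instead the inputs $\lambda_i(t)=\pi_i(t^h)$, $h>0$. For a word of length $j$, direct integration gives
$$c_{\mathbf i}(t)=\sum_{r=0}^{jb}\kappa_{\mathbf i r}(h)\,t^{\,j+rh}.$$
The $\kappa_{\mathbf i r}$ are rational functions with rational coefficients and no positive poles. For each $j\le n$, the matrix $(\kappa_{\mathbf i r}(h))_{|\mathbf i|=j,\,r}$ has independent rows at $h=1$. It therefore has independent rows for all but finitely many $h$. Choose $h=1/q$ outside these exceptional sets, with $q>nb$, and put $\mathcal V=\sum_i\pi_i(\sigma)V_i(x)$.

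If $Ly=Vy$, every polynomial $P$ in $x$ and the $\partial^\beta y$ satisfies $\partial_tP[y]=\sum_{i\ge0}\lambda_i(t)(D_iP)[y]$ for $t\ge0$. Integrating this identity $n+1$ times yields
$$y(x,t)^l=\sum_{|\mathbf i|\le n}c_{\mathbf i}(t)\,(D_{\mathbf i}y^l)(x,0)+O(M^lt^{n+1}).$$
The sum is a polynomial $\sum_{j<q(n+1)}K_{lj}\sigma^j$. Because $q>nb$, words of different lengths contribute to different powers of $\sigma$. By the independence of the rows, each $(D_{\mathbf i}y^l)(x,0)$ is a fixed rational combination of the $K_{lj}$. Hence
$$P_i[y(\cdot,0)](x)=\sum_{l,j}\gamma_{ilj}K_{lj},\qquad\gamma_{ilj}\in\mathcal R .$$

By inverting a Gram matrix, choose $\omega_j$ of the stated form with
$$\int_0^1\omega_j(s)\,s^{j'}\,qs^{q-1}ds=\delta_{jj'},\qquad 0\le j,j'<q(n+1).$$
The substitution $t=(\delta s)^q$ then gives
$$\delta^{-j-q}\int_0^{\delta^q}\omega_j(\sigma/\delta)\,y^l\,dt=K_{lj}+O(M^l\delta^{q(n+1)-j}),$$
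and (5.2) follows. □

## 6. Construction of the cost functional

Set
$$K=\{|x|\le\tfrac14,\ |t|\le\tfrac18\},\qquad \tau=\rho^{2\ell+2},\qquad \chi_1=(4\tau^2-t^2)_+/\tau^2 .$$
Take $\delta=\rho^{\alpha_4}$ in (5.1). This is legitimate, because (5.2) is pointwise in $x$ and $V$ does not depend on $\delta$. Define
$$\Gamma(x,t,y,u_1)=\chi\,(\hat P_0+3\hat P_1)+\rho^{d+1}y^2+\rho^{-\alpha_5}\chi_1\,(u_1-Vy)^2 . \tag{6.1}$$
The first term is supported in $|x|\le2^{-5}$, $0\le t\le\delta^q$. So $\Gamma\ge0$ outside $K$.

Let $y$ be a function on $K$ with $|y|\le2$ and $|Ly|\le2$, and put $e=Ly-Vy$. For $k\ge4$, let
$$Q_k=\{2^{-k-3}<|x|<2^{-k+2}\}\times(-\tau_k,\tau_k),\qquad\tau_k=(\rho_k/64)^{2\ell+2}.$$
These cylinders lie in $K$ and overlap at most five times, and $\chi_1\ge1$ on them. Denote by $\|\cdot\|_k$ the norm of $L^2(Q_k)$. Let $y_e$ solve $(L-V)y_e=e$ in $Q_k$ with zero initial and lateral values, and put $\bar y_k=y-y_e$.

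**Lemma 6.1.** *The exponents $\alpha_4,\alpha_5$ can be chosen so that, for large $m$ and $i=0,1$,*
$$\int_{A_k^*}\Big|\int\hat P_i(x,t,y)\,dt-P_i[\bar y_k(\cdot,0)]\Big|\,dx\le C\rho_k\big(\rho_k^{d+1}\|y\|_k^2+\rho_k^{-\alpha_5}\|e\|_k^2\big).$$

*Proof.* The energy estimate and the maximum principle give
$$\|y_e\|_k\le C\|e\|_k,\qquad \sup_{Q_k}|y_e|\le C\sup_{Q_k}|e|\le C. \tag{6.2}$$
The function $\bar y_k$ solves $L\bar y_k=V\bar y_k$, and all spatial derivatives of $V$ are bounded. Interior estimates on cylinders of radius comparable to $\tau_k^{1/2}$ give
$$|\partial_x^\beta\bar y_k|\le C_\beta\,\rho_k^{-c_\beta}(\|y\|_k+\|e\|_k)\quad\text{on }A_k^*\times[0,\tau_k/2], \tag{6.3}$$
where $c_\beta$ does not depend on $\alpha_4$.

If $\alpha_4>2\ell+2$ and $m$ is large, then $\delta^q\le\tau_k/2$ on $A_k^*$. Since $\|y\|_k+\|e\|_k\le C$, the error in (5.2) for $\bar y_k$ is at most $C\rho_k^{\alpha_4-c}(\|y\|_k^2+\|e\|_k^2)$. Fix $\alpha_4>2\ell+2$ with $\alpha_4-c\ge d+2$.

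It remains to replace $\bar y_k$ by $y$ in $\hat P_i$. For $2\le l\le\bar l$, we have $|y^l-\bar y_k^l|\le C|y_e|(|y|+|y_e|)$. After integration over $A_k^*$, the resulting error is at most
$$C\rho_k^{-c}\|e\|_k(\|y\|_k+\|e\|_k)\le C\rho_k^{d+2}\|y\|_k^2+C\rho_k^{-2c-d-2}\|e\|_k^2,$$
where $c$ now depends on $\alpha_4$. Take $\alpha_5\ge2c+d+3$. □

Apart from negative powers of $\rho$, the only nonpolynomial quantities in (6.1) are
$$\theta_1=t_+^{1/q},\qquad\theta_2=(\delta-\theta_1)_+,\qquad\theta_3=(4^{-5}-|x|^2)_+,\qquad\theta_4=(4\tau^2-t^2)_+ .$$
For a suitable $\alpha_6$, we therefore have
$$\rho^{\alpha_6}\Gamma=\Gamma_0(x,t,y,u_1,\theta_1,\dots,\theta_4;1/m).$$
Here $\Gamma_0$ is a fixed rational polynomial, and all its monomials have degree at least two in $(y,u_1)$.

**Proposition 6.1.** *For each $a\ge\alpha_6$ and all large $m$, the following holds.*

*(a) If $m\notin S$, then $\int_K\rho^a\Gamma(x,t,y,Ly)\,dxdt\ge0$ whenever $|y|\le2$ and $|Ly|\le2$ on $K$.*

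*(b) If $m\in S$ and $H,k$ are as in Lemma 4.1, there is a function $y^k$ supported in $K$, with $Ly^k$ continuous, such that*
$$|y^k|+|Ly^k|\le C\rho_k,\qquad\int_Q\rho^a\big[\Gamma(x,t,y^k,Ly^k)+\rho^{d+1}\big((y^k)^2+(Ly^k)^2\big)\big]\le-\rho_k^{a+d}/C .$$

*Proof.* (a) The function $\chi$ vanishes on $A_j$ for $j\le4$. Each $A_j$ with $j\ge5$ lies in exactly three of the sets $A_k^*$, $k\ge4$. The integrands are bounded, so
$$\int_K\chi\rho^a(\hat P_0+3\hat P_1)=\sum_{k\ge4}\Big[\int_{A_k}\chi\rho^a\!\int\hat P_0\,dt\,dx+\int_{A_k^*}\chi\rho^a\!\int\hat P_1\,dt\,dx\Big].$$
By Proposition 4.1(a), $E_k(\bar y_k(\cdot,0))\ge0$ for each $k$. By Lemma 6.1 and the bounded overlap of the $Q_k$, the sum is therefore at least
$$-\frac Cm\int_K\rho^a\big(\rho^{d+1}y^2+\rho^{-\alpha_5}\chi_1e^2\big).$$
For large $m$, this is absorbed by the last two terms of (6.1).

(b) Let $v$ be given by Proposition 4.1(b). Define
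$$y_0=v,\qquad y_{j+1}(x,t)=\int_0^t(\Delta+V)y_j(x,s)\,ds .$$
These functions have spatial support in $A_k$. By induction,
$$|\partial_x^\beta y_j|\le C_{\beta,j}\,\rho_k^{2\ell+3-\ell|\beta|+2j}\qquad\text{for }|t|\le3\rho_k^{2\ell+2}.$$
Let $\eta$ be smooth, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. Put
$$y^k=\eta(t/\rho_k^{2\ell+2})\sum_{j=0}^Jy_j,$$
where $J$ is a large integer, independent of $m$ and $k$. We have
$$(L-V)\sum_{j=0}^Jy_j=-(\Delta+V)y_J=O(\rho_k^{2J+3}).$$
Consequently $|y^k|+|Ly^k|\le C\rho_k$. Also, $e=(L-V)y^k$ is $O(\rho_k^{2J+3})$ wherever $\chi_1\ne0$.

If $J$ is large, all the terms in (b) other than $\chi\rho^a(\hat P_0+3\hat P_1)$ thus contribute $O(\rho_k^{a+d+1})$. By Lemma 6.1, the integral in (b) equals
$$\int_{A_k}\chi\rho^a(P_0+3P_1)[\bar y_k(\cdot,0)]\,dx+O(\rho_k^{a+d+1}).$$

By (6.2), $|\bar y_k(\cdot,0)-v|\le C\rho_k^{2J+3}$. By (6.3), the derivatives of this difference of any fixed order are $O(\rho_k^{-c})$ on $A_k^*$, with $c$ independent of $J$. By interpolation, all its derivatives that occur in $P_0,P_1$ are bounded by any prescribed power of $\rho_k$, if $J$ is large enough. We can therefore replace $\bar y_k(\cdot,0)$ by $v$ with a further error $O(\rho_k^{a+d+1})$. Proposition 4.1(b) now gives the assertion. □

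*Proof of Theorem 2.1.* We use eight auxiliary controls to produce $\theta_1,\dots,\theta_4$. Let $\Xi$ be the sum of the squares of the polynomials
$$u_2^{2q}-u_3^2-t,\qquad u_4^2-u_5^2-(\delta-u_2^2),$$
$$u_6^2-u_7^2-(4^{-5}-|x|^2),\qquad u_8^2-u_9^2-(4\tau^2-t^2),$$
$$u_2u_3,\qquad u_4u_5,\qquad u_6u_7,\qquad u_8u_9 .$$
For large $m$, the equation $\Xi=0$ has a continuous solution $(\bar w_2,\dots,\bar w_9)$ on $\bar Q$ with values in $[0,1]^8$. It is obtained by taking roots of positive and negative parts. The identity $s=(s-s')_++\min(s,s')$, for $s,s'\ge0$, shows that for all $u\in U$
$$|u_{2i}^2-\theta_i|\le C\,\Xi^{1/(2q)},\qquad i=1,\dots,4 .$$

Put $b=\alpha_6+d+2$, $\alpha_7=2qb$ and $a=\alpha_6+\alpha_7$. Define
$$g=\rho^{\alpha_7}\,\Gamma_0(x,t,y,u_1,u_2^2,u_4^2,u_6^2,u_8^2;\nu)+(y^2+u_1^2)(\rho^{a+d+1}+\Xi),$$
where $\rho=\nu|x|^2$. This is a polynomial with rational coefficients.

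Let $\nu=1/m$, with $m$ so large that $\rho\le1$ on $\Omega$. Distinguishing the cases $\Xi^{1/(2q)}\le\rho^b$ and $\Xi^{1/(2q)}>\rho^b$, we find
$$\rho^{\alpha_7}\,\Xi^{1/(2q)}\le\rho^{\alpha_7+b}+\rho^b\,\Xi\le\rho\,(\rho^{a+d+1}+\Xi).$$
Let $|y|,|u_1|\le2$ and $u_2,\dots,u_9\in[-1,1]$. The first term of $g$ then differs from $\rho^a\Gamma$ by at most $C\rho$ times the second term. For large $m$, we conclude that
$$g\ge\rho^a\Gamma+\tfrac12\rho^{a+d+1}(y^2+u_1^2),\qquad|\rho^a\Gamma|\le C/m, \tag{6.4}$$
$$g=\rho^a\Gamma+\rho^{a+d+1}(y^2+u_1^2)\quad\text{if }\Xi=0. \tag{6.5}$$

If $w_1=0$, then $y=0$, and $g$ and $g_y$ vanish along the trajectory. The adjoint state is therefore zero, and the Hamiltonian is $g(x,t,0,u)$. This is nonnegative by (6.1) and (6.4), which proves (i).

Assertion (ii) follows from (6.4), Proposition 6.1(a), and the inequality $\Gamma\ge0$ outside $K$.

If $m\in S$, then by (6.5) and Proposition 6.1(b) the controls $w^k=(Ly^k,\bar w_2,\dots,\bar w_9)$ satisfy
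$$G_m(w^k)\le-\rho_k^{a+d}/C\qquad\text{whenever }2^k\ge100H .$$
Letting $k\to\infty$ gives (iii). For (iv), take $H=\max(T,11d)$ and the least such $k$. Then $\rho_k\ge1/(CmT^2)$, which gives the bound. □

## 7. Consequences for discretization methods

By a *polynomial family* we mean a sequence of problems, indexed by $m\ge m_0$, whose integrands are fixed rational polynomials in $(x,t,y,u,1/m)$.

**Theorem 7.1.** *Let $d\ge1$.*

*(i) There is a polynomial family with $d'=9$, without state constraints, in which the zero control always satisfies the minimum principle, but no algorithm decides from $m$ whether it is optimal.*

*(ii) There is a polynomial family with $d'=11$, with zero cost and one state constraint $\int_Qg_1\le0$, in which an admissible relaxed control always exists, but no algorithm decides from $m$ whether an admissible (equivalently, optimal) classical control exists.*

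*Proof.* Choose a machine whose set $S$ is not recursive. Then (i) follows from Theorem 2.1.

For (ii), put
$$h_1=g+(t+\tfrac14-u_{10}^2)^2,\qquad h_2=y^2+1-u_1^2+(t+\tfrac14+u_{10}^2)^2,$$
$$g_1=\tfrac12(1+u_{11})h_1+\tfrac12(1-u_{11})h_2 .$$
Consider the following relaxed control, in which $u_{10}=|t+\frac14|^{1/2}$. For $t<-\frac14$, take $u_{11}=-1$ and $u_1=\pm1$ with equal weights. For $t>-\frac14$, take $u_{11}=1$ and $u_1=0$. Its state is zero and $\int_Qg_1=0$, so it is admissible.

If $m\in S$, using $w^k$ for the first nine components when $t>-\frac14$ makes $\int_Qg_1$ negative. By density, there is then an admissible classical control.

Let $m\notin S$ be large. On $K$ we have $h_2\ge\frac1{64}$, so $g_1\ge\rho^a\Gamma$ there by (6.4). By Proposition 6.1(a), $\int_Kg_1\ge0$. Outside $K$ we have $g_1\ge0$. An admissible classical control would therefore satisfy $g_1=0$ a.e. for $t<-\frac14$. Since $h_1>0$ there, this forces $y=0$ and $|w_1|=1$, which contradicts the state equation. □

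**Theorem 7.2.** *Let $d\ge1$. There exist a number $\eta>0$ and a polynomial family with $d'=11$, without state constraints, such that:*

*(i) No algorithm computes, for every $m$, a rational step function within distance $\eta$ in $L^2(Q)$ of some optimal state.*

*(ii) There is no computable sequence of positive rationals $\varepsilon_m$ such that, for every $m$, each classical control with cost within $\varepsilon_m$ of the optimal value has its state within distance $\eta/2$ in $L^2(Q)$ of some optimal state.*

*Proof.* There are disjoint recursively enumerable sets $S_+,S_-$ such that no recursive set contains $S_+$ and is disjoint from $S_-$ (see [18]). Let $g_\pm$ be the corresponding polynomials from Section 6, and let $\Gamma_\pm$ denote the corresponding functions $\rho^a\Gamma$.

Let $\tilde y$ be a positive rational multiple of $(t+\frac12)\prod_i(\frac14-x_i^2)$ with $|\tilde y|,|L\tilde y|\le\frac12$. Choose a rational $\lambda>0$ with $\tilde y\ge4\lambda$ on $K$. Define
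$$h_\pm=g_\pm(x,t,y\mp\tilde y,u_1\mp L\tilde y,u_2,\dots,u_9;1/m)+(y\mp\tilde y-\lambda u_{10})^2 .$$
As cost integrand, take
$$\tilde g=\tfrac12(1+u_{11})h_++\tfrac12(1-u_{11})h_- .$$
Evaluating $\Gamma_\pm$ at the same shifted arguments as $g_\pm$, we get from (6.4)
$$\tilde g\ge\min_\pm\big[\Gamma_\pm+(|y\mp\tilde y|-\lambda)_+^2\big]. \tag{7.1}$$

Let $m\in S_+$ be large. Take the state $\tilde y+y^k$, with the auxiliary controls $\bar w_2,\dots,\bar w_9$ of $g_+$, and with $u_{10}=y^k/\lambda$, $u_{11}=1$. Its cost is negative. So the optimal value is negative.

Consider any classical control with negative cost. By (7.1) and (6.4),
$$\int_Q\min_\pm(|y\mp\tilde y|-\lambda)_+^2\le C/m .$$
The states are uniformly Hölder continuous, so $\min_\pm|y\mp\tilde y|\le2\lambda$ on $K$ for large $m$. Since $K$ is connected and $\tilde y\ge4\lambda$ on $K$, the same sign applies throughout $K$.

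Suppose that $|y+\tilde y|\le2\lambda$ on $K$. Then $|y-\tilde y|\ge6\lambda$ on $K$, and (7.1) gives $\tilde g\ge\Gamma_-$ there for large $m$. Outside $K$ we have $\tilde g\ge0$. As $m\notin S_-$, Proposition 6.1(a) applied to $y+\tilde y$ shows that the cost is nonnegative, a contradiction.

Hence $y\ge2\lambda$ on $K$. By density and continuity, the same holds for every optimal state. Symmetrically, if $m\in S_-$ is large, every optimal state satisfies $y\le-2\lambda$ on $K$.

Put $\eta=\lambda|K|^{1/2}$. A step function as in (i) has mean over $K$ at least $\lambda$ for large $m\in S_+$, and at most $-\lambda$ for large $m\in S_-$. Computing this mean within $\lambda/2$, and correcting finitely many values of $m$, we would separate $S_+$ from $S_-$ by a recursive set. This proves (i).

Given a sequence as in (ii), Lemma 2.1 and exhaustive search would produce an $\varepsilon_m$-optimal control, together with an approximation of its state. This contradicts (i). □

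Finally, we consider the work needed to compute the optimal value. Recall that E and NE are the classes of languages decidable in deterministic and nondeterministic time $2^{O(n)}$, and that NEXP is nondeterministic time $2^{n^{O(1)}}$.

Let $\mathrm{VAL}(d,D)$ be the following task, with $d'=9$ and no state constraints. The input is a polynomial $g$ of degree at most $D$, with rational coefficients in $[-1,1]$, and a number $\varepsilon=2^{-n}$, all written in binary. The output is a rational number within $\varepsilon$ of $\inf G$. We denote the length of the input by $s$.

**Theorem 7.3.** *For every $d\ge2$ there exist $D_0$ and $\gamma>0$ such that, for each fixed $D\ge D_0$:*

*(i) $\mathrm{VAL}(d,D)$ is NEXP-hard.*

*(ii) It can be solved in time polynomial in $1/\varepsilon$ and $s$ if and only if $\mathrm E=\mathrm{NE}$.*

*(iii) Unconditionally, it cannot be solved in time $\varepsilon^{-\gamma}s^{O(1)}$.*

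*Proof.* Let $\mathcal L$ be the bounded acceptance problem for nondeterministic machines, with the time bound written in binary. It belongs to NE. Every language in NEXP reduces to it in polynomial time, and every language in NE reduces to it with only a linear increase in length.

Let $S$ consist of the integers whose binary expansion is the digit $1$ followed by a word of $\mathcal L$. Some one-tape nondeterministic machine accepts $1^m$ exactly for $m\in S$, and does so in $m^{O(1)}$ steps. Apply Theorem 2.1 to this machine. Multiply $g$ by a positive rational constant so that the coefficients of $g(\cdot\,;1/m)$ lie in $[-1,1]$ for all $m$, and let $D_0$ be its degree.

For large $m$, the optimal value is $0$ if $m\notin S$, and at most $-m^{-c}$ if $m\in S$. Membership in $\mathcal L$ of a word of length $n'$ is therefore decided by one instance of $\mathrm{VAL}(d,D)$ with $s=O(n')$ and $1/\varepsilon=2^{O(n')}$. This proves (i) and the necessity in (ii).

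Conversely, round the coefficients of $g$ to $O(n)$ binary digits, so that all costs change by at most $\varepsilon/8$. Apply Lemma 2.1 with accuracy $\varepsilon/8$. Consider the question whether some step control from that lemma has computed cost at most a given threshold with $O(n)$ digits. We write its instances with length between $n$ and $Cn$. The question belongs to NE, since the control can be guessed and evaluated in time $2^{O(n)}$. If $\mathrm E=\mathrm{NE}$, bisection on the threshold solves $\mathrm{VAL}(d,D)$ in time $2^{O(n)}+s^{O(1)}$. This completes the proof of (ii).

By the time hierarchy theorem [3], some language in E cannot be decided in time $O(2^{n'})$. It reduces to $\mathcal L$ with linear increase in length, and hence to instances with $s=O(n')$ and $1/\varepsilon\le2^{Cn'}$. This proves (iii) with $\gamma=1/(2C)$. □

**Remark.** Part (iii) excludes, for polynomial data, any method that computes the optimal value with work polylogarithmic in $1/\varepsilon$ and polynomial in the length of the data. All our results are worst-case statements about families of problems. The degree of $g$ is large, and we have not estimated it. We do not know whether a single control component suffices, or whether Theorem 7.3 holds for $d=1$.
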